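# The Exact Convergence Rate for Random Functions with Small Mean Oscillation

Claude

*Autonomous unpublished manuscript*

**Summary.** Vogel derives universal confidence sets for stochastic programs by covering the constraint set with neighborhoods on which the integrand has small mean oscillation. We determine how far this approach can be improved for i.i.d. samples. For every compact metric space, every integrable envelope for the total oscillation, and every sample size, we find the worst-case uniform error of objective differences up to absolute constants. No method achieves a worst-case optimality gap of smaller order. If only a second moment bound for the envelope is known, Vogel's rate is optimal on every compact space of diameter at most one. On a cube with superlinear power growth, the order of the resulting radius is then optimal too, including its logarithm. For a fixed envelope we obtain a necessary and sufficient moment condition for the worst-case rate $n^{-1/2}$ on a cube.

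**Key words:** universal confidence sets, minimax lower bounds, majorizing measures, discontinuous integrands

**MSC2020:** 90C15, 62C20, 62F25, 60G17

## 1 Introduction

When the distribution in a stochastic program is replaced with the empirical measure, the quality of the solutions is governed by the uniform error of the objective function. Pflug [12] and Vogel [15] turn bounds for this error into confidence sets which are valid for every sample size.

In [16] Vogel obtains such bounds by a *pointwise approach*, which admits discontinuous and unbounded integrands. The constraint set is covered by $L(\beta)$ neighborhoods on which the mean oscillation is at most $\beta$, and a concentration inequality is applied to each of them. Under a second moment condition this leads to the rate $\beta+\sqrt{\ln L(\beta)/n}$. One may ask whether the same information allows a better rate, possibly with another method, such as the multistage procedure outlined in [16].

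Better upper bounds under additional conditions come from chaining with brackets. See Ossiander [11], Birgé and Massart [3], and, with majorizing measures, Andersen, Giné, Ossiander and Zinn [1]. Recent results for stochastic programs concern heavy-tailed Hölder constants [10], discontinuous integrands [9], and adaptive confidence sets [13]. Lower bounds are available for bounded classes with polynomial entropy [3], [5], [7]. For one given class and distribution, a decomposition theorem describes the expected uniform error, see [14]. We are not aware of a matching lower bound for arbitrary spaces, envelopes and decision rules.

We provide such a bound. The assumptions are that the sample is i.i.d., that the mean oscillation on a ball is at most its radius, and that the total oscillation is stochastically dominated by a given integrable variable. We show that one quantity $\Gamma_n$ gives, up to absolute constants, both the worst-case uniform error of objective differences and the best worst-case optimality gap. Neither regularity of the covering numbers nor finite variance is required. As usual for minimax bounds, the unfavorable problems depend on $n$.

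The upper bound refines the chaining arguments of [1], [11], [14]. The lower bound uses the ultrametric skeleton theorem of Mendel and Naor [8], and follows their route to majorizing measures through an equalizing measure. Hiding a signal along a path of a tree is an idea from [2], and random bumps on a packing appear in [6]. The definition of $\Gamma_n$ resembles the ground state formula for the generalized random energy model [4].

Section 2 introduces the model and the rate. Sections 3 and 4 contain the upper and the lower bound. Section 5 shows that the pointwise approach is optimal under a second moment bound, and Section 6 evaluates the rate for fixed envelopes.

## 2 Universal Confidence Sets and the Rate

Let $(K,d)$ be a compact metric space of diameter $\Delta>0$. Balls $B(x,r)$ are closed, and $L(r)$ is the least number of balls of radius $r$ which cover $K$. A *problem* consists of an integrand $\varphi$ and a distribution of $Z$. For i.i.d. copies $Z_i$ of $Z$ put
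$$f_0(x)=\mathrm E\varphi(x,Z),\qquad f_n(x)=\mathrm E_n\varphi(x,Z):=\frac1n\sum_{i=1}^n\varphi(x,Z_i).$$
We assume that $\varphi$ is product measurable, that $f_0$ is finite, and that probability spaces are complete. The suprema below are then measurable. $\Phi_0$ is the minimum of $f_0$, and $\Psi_0,\Psi_n$ are the sets of minimizers of $f_0,f_n$. The letters $c,C$ denote positive absolute constants.

Write $\operatorname{osc}(h;A)=\sup_Ah-\inf_Ah$. Fix a random variable $F\ge0$, the *envelope*, with $0<b:=\mathrm EF<\infty$. We use the following conditions.

**(O)** $\forall x\in K\ \forall r>0:\ \mathrm E\operatorname{osc}(\varphi(\cdot,Z);B(x,r))\le r$.

**(E)** $\forall t\ge0:\ P\{\operatorname{osc}(\varphi(\cdot,Z);K)>t\}\le P\{F>t\}$.

(O) is a quantitative form of condition (C4) in [16], and it makes $f_0$ continuous. For the integrands of [16, Section 4.2], dominated convergence and compactness bound the left side of (O) by a strictly increasing concave modulus $\omega(r)$. Hence each of them satisfies (O) for the metric $\omega\circ d$, and (E) for some $F$.

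The error which matters for solutions is
$$D_n:=\operatorname{osc}(f_n-f_0;K)\le2\sup_K|f_n-f_0|.$$
Every $x\in\Psi_n$ has $f_0(x)-\Phi_0\le D_n$. If $D_n\le\eta$, the relaxed solution set $C_n=\{f_n\le\inf_Kf_n+\eta\}$ (compare [15]) satisfies
$$\Psi_0\subset C_n\subset\{f_0\le\Phi_0+2\eta\}.\tag{1}$$
A growth function $\mu$, that is, an increasing function with $f_0(x)\ge\Phi_0+\mu(d(x,\Psi_0))$, converts these gaps into distances.

Let $F^*$ be the non-increasing rearrangement of $F$ on $(0,1)$. Define a positive non-increasing function $a$ on $(0,b)$ by
$$a\Big(\int_0^uF^*\Big)=F^*(u),\qquad0<u<P\{F>0\}.$$
Substitution gives, for Borel functions $h\ge0$,
$$\int_0^bh(a(r))\,\frac{dr}{a(r)}=\mathrm E[h(F);F>0].\tag{2}$$
If $Y\ge0$ is stochastically dominated by $F$, then $\mathrm E[Y;A]\le\int_0^{P(A)}F^*$ for every event $A$. Consequently
$$\int_0^{\mathrm E[Y;A]}\frac{dr}{a(r)}\le P(A).\tag{3}$$

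Let $H:(0,\infty)\to[0,\infty]$ be non-increasing. A Borel function $T:(0,b)\to[0,1]$, extended by zero, is *admissible for* $H$ if
$$\forall r\in(0,b):\quad n\int_r^b\frac{T(s)^2}{a(s)}\,ds\le H(r).\tag{4}$$
Let $G_n(H)$ be the supremum of $\int T$ over admissible $T$. The rate is
$$\Gamma_n:=\inf_m\sup_{x\in K}G_n(H_{m,x}),\qquad H_{m,x}(r):=\ln\frac1{m(B(x,r))},\tag{5}$$
where $m$ runs through the Borel probability measures on $K$.

In Section 4, $T(r)$ will be a bias given to observations which vary on the scale $r$, and $\int T$ the resulting change of the objective. Condition (4) keeps the information about this bias below the uncertainty about its location.

**Lemma 1.** *Let $H,H'$ be non-increasing, $\lambda,\lambda'\ge1$, and $\beta,\varepsilon>0$.*

*(a) If $T$ is admissible for $H$ and $H(r)\le\lambda H'(r/\lambda')$ on a Borel set $J$, then $\int_JT\le\sqrt\lambda\,\lambda'G_n(H')$.*

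*(b) If $H\le H'+\varepsilon$ and $H=0$ on $[\Delta,\infty)$, then $G_n(H)\le G_n(H')+G_n(\varepsilon1_{(0,\Delta)})$.*

*(c) $G_n(H)\le\beta+\big(n^{-1}H(\beta)\int_\beta^ba\big)^{1/2}$ for $\beta<b$, and always $G_n(H)\le b$.*

*(d) $\tau_n:=G_n(1_{(0,\Delta)})$ satisfies $0<\tau_n\le3\Gamma_n$.*

*Proof.* (a) $T1_J$ satisfies (4) with the bound $\lambda H'(r/\lambda')$ for $r\in J$. For other $r$, let points of $J$ decrease to $\inf(J\cap[r,b))$ and use monotonicity. If that set is empty, the integral vanishes. Since $a$ is non-increasing, $\lambda^{-1/2}(T1_J)(\lambda'\,\cdot)$ is then admissible for $H'$.

(b) Let $r_0$ be the infimum of those $r$ for which the left side of (4) is at most $\varepsilon$. Then $T1_{(0,r_0)}$ is admissible for $H'$, and $T1_{(r_0,b)}$ for $\varepsilon1_{(0,\Delta)}$.

(c) Use $T\le1$ and the Cauchy–Schwarz inequality on $(\beta,b)$.

(d) A small constant on $(0,\min\{\Delta,b\})$ is admissible, so $\tau_n>0$. Among two points at distance $\Delta$, one has an open ball of radius $\Delta/2$ with mass at most $1/2$. For this point $1_{(0,\Delta)}(r)\le H_{m,x}(r/2)/\ln2$, and (a) applies. □

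## 3 Uniform Convergence

The first lemma replaces the concentration condition (CM) of [16]. The second one combines the contributions of different scales.

**Lemma 2.** *Let $Y=Y(Z)\ge0$ be integrable and $t>0$. There is $\theta=\theta(Z)\in[0,1]$ with $n\mathrm E\theta^2\le t$ and*
$$P\{\mathrm EY-\mathrm E_nY>2\mathrm E[Y\theta]\}\le e^{-t}.$$

*Proof.* If $nP\{Y>0\}\le t$, take $\theta=1_{\{Y>0\}}$. Otherwise choose $\lambda>0$ such that $\theta=\min\{\lambda Y,1\}$ has $n\mathrm E\theta^2=t$. From $e^{-u}\le1-u+u\min\{u,1\}$ for $u\ge0$ we get $\mathrm Ee^{\lambda(\mathrm EY-Y)}\le e^{\lambda\mathrm E[Y\theta]}$. By Markov's inequality the probability is at most $e^{-n\lambda\mathrm E[Y\theta]}$. This is at most $e^{-t}$, because $\lambda Y\ge\theta$. □

**Lemma 3.** *Let $Y_0,\dots,Y_l\ge0$ have a sum $Y$ which is stochastically dominated by $F$. Suppose that $\sum_{j\ge k}\mathrm EY_j\le R_{k-1}$ for all $k$, where $R_{-1}\ge R_0\ge\cdots$. Let $\theta_k\in[0,1]$ be random variables with $n\mathrm E\theta_k^2\le t_k$. Then*
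$$\sum_k\mathrm E[Y_k\theta_k]\le2G_n(H),\qquad H(r):=\sum_{k:\,R_{k-1}>r}t_k.$$

*Proof.* Put $q(v)=\sum_k\mathrm E[Y_k;\theta_k>v]\le b$, and let $T(s)$ be the length of $\{v\in(0,1):q(v)>2s\}$. Then $2\int T=\sum_k\mathrm E[Y_k\theta_k]$, so it suffices to verify (4).

Fix $r$ and $v$. Let $A$ be the union of the events $\{\theta_k>v\}$ with $R_{k-1}>r$. The other indices contribute at most $r$ to $q(v)$, hence $q(v)\le r+\mathrm E[Y;A]$. If $s>r$ and $T(s)>v$, then $q(v)>2s$, and therefore $s<\mathrm E[Y;A]$. By (3),
$$\int_r^b1_{\{T(s)>v\}}\frac{ds}{a(s)}\le P(A)\le\sum_{k:\,R_{k-1}>r}P\{\theta_k>v\}.$$
Multiply by $2nv$ and integrate over $v\in(0,1)$. □

**Theorem 1 (Upper Bound).** *Assume (O) and (E), and put*
$$W(\varphi)=\sup_{x\in K}(\mathrm E-\mathrm E_n)\big[\varphi(x,Z)-\inf_K\varphi(\cdot,Z)\big].$$
*Then, for all $n$ and all $\kappa\ge1$,*
$$P\{W(\varphi)>C\kappa\Gamma_n\}\le e^{-\kappa^2}\qquad\text{and}\qquad\mathrm ED_n\le C\Gamma_n.$$

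*Proof.* We have
$$D_n=W(\varphi)+W(-\varphi)+(\mathrm E_n-\mathrm E)\operatorname{osc}(\varphi(\cdot,Z);K).$$
The last term has mean zero, so the first assertion implies the second. Put $g=2\Gamma_n$ and choose $m$ with $G_n(H_{m,x})\le g$ for all $x$. Since $W(\varphi)\le b$, we may assume $b>g$.

*Centers.* For $k\ge0$ let
$$r_k(x)=\min\{r\ge0:m(B(x,r))\ge e^{-2^k}\},\qquad s_k=\max\{r_k,g\}.$$
These functions are 1-Lipschitz and non-increasing in $k$. Below $\lim_kr_k(x)$ we have $H_{m,x}=\infty$, so $T=1$ is admissible there. Hence $\min\{\lim_kr_k(x),b\}\le g$, and $s_k$ decreases to $g$. By Dini's theorem there is $l$ with $s_l\le2g$ on $K$.

For fixed $k$ choose $x_1,x_2,\dots$ successively. The point $x_i$ minimizes $s_k$ on the compact set $\{x:d(x,x_j)\ge3s_k(x)\ \forall j<i\}$. The balls $B(x_i,s_k(x_i))$ are disjoint and have mass at least $e^{-2^k}$, so the selection stops after at most $e^{2^k}$ steps. Every $x$ then has a center $\pi_k(x)$ at distance less than $3s_k(x)$.

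*Radii.* For an interval $I$ put
$$N(I)=\sup\Big\{\int_IT:\ 0\le T\le1,\ n\int_0^bT^2/a\le1\Big\}.$$
This is continuous in the endpoints of $I$, and $N((0,\Delta))=\tau_n$. Divide $(0,\Delta)$ into consecutive intervals with $N=2^{-k}\tau_n$ and a remainder with $N\le2^{-k}\tau_n$. Suppose there are $M$ full intervals. Adding nearly optimal functions supported on them and dividing by $\sqrt M$ shows that $\tau_n\ge\sqrt M\,2^{-k}\tau_n$. Thus $M\le4^k$.

Let $\mathcal R_k$ consist of $\min\{6g,\Delta\}$ and the right endpoints in the subdivisions $0,\dots,k$. Then $|\mathcal R_k|\le4^{k+1}$. Let $R_k(x)$ be the least element of $\mathcal R_k$ which is at least $\min\{3s_k(x),\Delta\}$, and put $R_{-1}=\Delta$. These radii are non-increasing in $k$, and $R_l(x)\le6g$.

*Chaining.* The balls $B_k=B(\pi_k(x),R_k(x))$ and $B_{-1}=K$ contain $x$. Put
$$\ell_k=\inf\{\varphi(y,Z):y\in B_{-1}\cap\dots\cap B_k\},\qquad Y_k=\ell_k-\ell_{k-1}\ge0.$$
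By (O), $\sum_{j\ge k}\mathrm EY_j\le R_{k-1}(x)$. By (E), $\sum_kY_k$ is stochastically dominated by $F$. The remainder $\varphi(x,Z)-\ell_l$ is nonnegative and has mean at most $6g$.

As $x$ varies, $Y_k$ runs through at most $\prod_{j=0}^ke^{2^j}4^{j+1}\le e^{6\cdot2^k}$ functions. Apply Lemma 2 to each of them with $t_k=8\kappa^22^k$. The exceptional events have total probability at most $\sum_ke^{-2\kappa^22^k}\le e^{-\kappa^2}$. Outside them, Lemmas 3 and 1(a) give, for every $x$,
$$(\mathrm E-\mathrm E_n)[\varphi(x,Z)-\ell_{-1}]\le6g+16\kappa\,G_n(H^\#).$$
Here $H^\#(r)=\max\{2^k:0\le k\le l,\ R_{k-1}(x)>r\}$, with $\max\emptyset=0$.

*Estimate of $G_n(H^\#)$.* Fix $x$ and let $T$ be admissible for $H^\#$. On $I_k=[R_k,R_{k-1})$ we have $H^\#=2^k$, hence $n\int_{I_k}T^2/a\le2^k$. We split $\int T$ into four parts.

- The interval $(0,6g)$ contributes at most $6g$.
- The interval $I_0$ contributes at most $\tau_n$.
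- For $k\ge1$, the set $I_k\cap[3s_{k-1},\infty)$ lies in one interval of subdivision $k-1$. It contributes at most $2^{k/2}2^{1-k}\tau_n$.
- Each remaining $r<\Delta$ belongs to some $I_k$ with $k\ge1$ and satisfies $6g\le r<3s_{k-1}$. Then $r/3<r_{k-1}$, so $H^\#(r)\le2H_{m,x}(r/3)$. By Lemma 1(a) these points contribute at most $3\sqrt2\,g$.

Lemma 1(d) now yields $G_n(H^\#)\le C\Gamma_n$. □

## 4 A Lower Bound for All Decision Rules

### 4.1 Reduction to an Ultrametric Subset

We use the following special case of the main theorem of Mendel and Naor [8].

**(Sk)** There is an absolute constant $D\ge2$ with the following property. For every finite metric space $(X,d)$ and probability measure $m$ on $X$, there are $S\subset X$, an ultrametric $\varrho$ on $S$ with $d\le\varrho\le Dd$, and a probability measure $\nu$ on $S$ such that
$$\forall x\in X\ \forall r>0:\quad\nu(B(x,r))\le m(B(x,Dr))^{1/2}.$$

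We call $S_r(x)=\{y\in S:\varrho(x,y)\le r\}$ a *cell*. For fixed $r$ the cells form a partition $\mathcal S_r$ of $S$. Any two cells are nested or disjoint.

**Lemma 4.** *There are a finite set $S\subset K$, an ultrametric $\varrho$ on $S$ with $d\le\varrho\le Dd$, a probability measure $\nu$ with support $S$, and Borel functions $T_x:(0,b)\to[0,1]$, $x\in S$, such that*

**(T1)** $\int T_x\ge\Gamma_n/(50D)$,

**(T2)** $n\int_r^bT_x^2/a\le\frac1{16}\ln\big(1/\nu(S_r(x))\big)$ *for* $0\le r<b$,

**(T3)** $T_x(r)=0$ *whenever* $\nu(S_r(x))>1/2$.

*Proof.* Put $h_x(r)=\ln(1/\nu(S_r(x)))$ if $\nu(S_r(x))\le1/2$, and $h_x(r)=0$ otherwise. It suffices to find $S,\varrho,\nu$ with $G_n(h_x)\ge\Gamma_n/(12D)$ for all $x\in S$. We can then take for $T_x$ one quarter of a nearly optimal admissible function, modified on a null set. The case $r=0$ of (T2) follows by a limit.

If $\tau_n>\Gamma_n/12$, take two points at distance $\Delta$ with equal masses. Then $G_n(h_x)\ge\sqrt{\ln2}\,\tau_n$, which is enough.

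Now let $\tau_n\le\Gamma_n/12$, and let $K'$ be a finite $(\Gamma_n/4)$-net of $K$. For $x\in K'$ and probability measures $m$ on $K'$ put $u_x(m)=G_n(H_{m,x})$. By (2), the left side of (4) never exceeds $n$. So we may replace $H_{m,x}$ with $\min\{H_{m,x},n\}$, which depends continuously on $m$ in the supremum norm. By Lemma 1(b) and (c), $u_x$ is continuous.

Assign to $m$ the set of probability measures supported on the maximizers of $x\mapsto u_x(m)$. Kakutani's theorem provides a fixed point $m$. If $y\in K$, $x\in K'$ and $d(x,y)\le\Gamma_n/4$, then $H_{m,y}(r)\le H_{m,x}(r/2)$ for $r\ge\Gamma_n/2$. Lemma 1(a) gives $\Gamma_n\le\Gamma_n/2+2\max_xu_x(m)$. Hence $u_x(m)\ge\Gamma_n/4$ on the support $X$ of $m$. By Lemma 1(a) and (b),
$$G_n\big((H_{m,x}-2)_+\big)\ge\Gamma_n/4-\sqrt2\,\tau_n\ge\Gamma_n/8,\qquad x\in X.$$

Apply (Sk) to $(X,m)$ and discard the points of $\nu$-mass zero. Since $S_r(x)\subset B(x,r)$, we have $(H_{m,x}(r)-2)_+\le2h_x(r/D)$. Lemma 1(a) yields $G_n(h_x)\ge\Gamma_n/(8\sqrt2D)$. □

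### 4.2 The Unfavorable Problems

A *rule* is a measurable, possibly randomized function of $Z_1,\dots,Z_n$. It may use the integrand and the list of possible distributions.

**Theorem 2 (Lower Bound).** *For every $K$, $F$ and $n$ there are an integrand $\varphi$, continuous in its first argument, a finite set $S\subset K$, and distributions $P_x$, $x\in S$, with the following properties. Each problem $(\varphi,P_x)$ satisfies (O) and (E) and has $x$ as a solution. Every rule $\hat x$ with values in $K$ satisfies*
$$\max_{x\in S}P_x^n\{f_0(\hat x)-\Phi_0\ge c\Gamma_n\}\ge1/4,$$
*where $f_0$ and $\Phi_0$ refer to $P_x$.*

*Proof.* Take the objects of Lemma 4. Under a reference distribution $P_*$ let $Z=(R,\xi)$. The variable $R$ has density $1/a$ on $(0,b)$ and its remaining mass at $0$. The variables $\xi_A$, one for each cell $A$, are independent symmetric signs, independent of $R$. With $a(0):=0$, (2) shows that $a(R)$ has the law of $F$.

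Let $\chi$ equal $1$ on $[0,1/(4D)]$, vanish on $[1/(2D),\infty)$, and be linear in between. Put
$$\phi_r(y)=\sum_{A\in\mathcal S_r}\xi_A\,\chi\big(d(y,A)/r\big),\qquad\varphi(y,Z)=\frac{a(R)}{50D}\,\phi_R(y),$$
with $\varphi=0$ if $R=0$. Let $P_x$ have the density $1-T_x(R)\,\xi_{S_R(x)}$ with respect to $P_*$, where $T_x(0):=0$. The law of $R$ is the same under all these distributions.

*The conditions.* Distinct cells of $\mathcal S_r$ have $d$-distance greater than $r/D$. Hence at most one term of $\phi_r(y)$ is nonzero. This gives $|\phi_r|\le1$, and thus (E). It also shows that $\phi_r$ is $(8D/r)$-Lipschitz.

Consider a ball $B(y,s)$, and put $t=d(y,S)$. Let $r>8Ds$. If $t\le r/(8D)$, the whole ball is within $r/(4D)$ of one cell, and $\phi_r$ is constant on it. If $t\ge r/D$, then $\phi_r$ vanishes on it. So only $r\le8Ds$ and $Dt<r<8Dt$ contribute to the mean oscillation. The factor $a(r)$ cancels against the density of $R$, and we obtain
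$$\mathrm E\operatorname{osc}(\varphi(\cdot,Z);B(y,s))\le\frac{2\cdot8Ds+16Ds\ln8}{50D}\le s.$$
Thus (O) holds.

*The objective functions.* Under $P_x$ the objective is
$$f^x(y)=-\frac1{50D}\int_0^bT_x(r)\,\chi\big(d(y,S_r(x))/r\big)\,dr.$$
It is minimal at $x$, and $f^x(x)\le-\Gamma_n/(50D)^2$ by (T1). It is therefore enough to show that $\sum_x\nu_xP_x^n\{f^x(\hat x)<0\}\le3/4$, where $\nu_x=\nu(\{x\})$.

Let $\mathcal M$ be the family of maximal cells of mass at most $1/2$. Its members are disjoint. Suppose $f^x(y)<0$. Then there is $r$ with $T_x(r)>0$ and $d(y,S_r(x))<r/(2D)$. Any point of $S$ nearest to $y$ then lies in $S_r(x)$. By (T3), it lies in the same member of $\mathcal M$ as $x$. Hence $\hat x$ determines a set $\hat M\in\mathcal M\cup\{\emptyset\}$ such that $f^x(\hat x)<0$ implies $x\in\hat M$.

*The second moment.* Put $\Lambda_x=dP_x^n/dP_*^n$. Bounding a maximum by the Euclidean norm and applying Jensen's inequality, we get
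$$\sum_x\nu_xP_x^n\{x\in\hat M\}\le\mathrm E_*\max_{M\in\mathcal M}\sum_{x\in M}\nu_x\Lambda_x\le\Big(\sum_{M\in\mathcal M}\sum_{x,x'\in M}\nu_x\nu_{x'}\mathrm E_*\Lambda_x\Lambda_{x'}\Big)^{1/2}.\tag{6}$$
The cells $S_r(x)$ and $S_r(x')$ coincide exactly for $r\ge\varrho(x,x')$. By (T2) and $2T_xT_{x'}\le T_x^2+T_{x'}^2$,
$$\mathrm E_*\Lambda_x\Lambda_{x'}=\Big(1+\int_{\varrho(x,x')\le r<b}\frac{T_xT_{x'}}a\,dr\Big)^n\le\nu\big(S_{\varrho(x,x')}(x)\big)^{-1/16}.$$
Fix $x\in M$. Let $u_1<\dots<u_j\le1/2$ be the masses of the cells which contain $x$ and lie in $M$, and put $u_0=0$. Then
$$\sum_{x'\in M}\nu_{x'}\mathrm E_*\Lambda_x\Lambda_{x'}\le\sum_i(u_i-u_{i-1})u_i^{-1/16}\le\int_0^{1/2}u^{-1/16}\,du<\frac9{16}.$$
So the right side of (6) is at most $3/4$. □

**Corollary 1 (Exact Rate).** *Over all problems satisfying (O) and (E),*
$$c\Gamma_n\le\sup\mathrm ED_n\le C\Gamma_n.$$
*For $\eta=C\Gamma_n/\varepsilon$, the relaxed solution set satisfies (1) with probability at least $1-\varepsilon$ for each of these problems. For $\varepsilon<1/4$ and $\eta<c\Gamma_n$, no random set determined by the sample has this property.*

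*Proof.* The positive statements follow from Theorem 1 and Markov's inequality. For the lower bound on $\mathrm ED_n$, apply Theorem 2 to a measurable minimizer of $f_n$. For the last statement, apply it to the first point of $S$, in a fixed order, which belongs to the random set. If there is none, use any point. □

## 5 Optimality of the Pointwise Approach

In this section let $\Delta\le1$. We consider the following condition, which includes an integrable Lipschitz constant as in [16, Lemma 2].

**(L2)** $\varphi\ge0$, $\mathrm E\sup_K\varphi(\cdot,Z)^2\le1$, and $\varphi(\cdot,Z)$ has a Lipschitz constant with mean at most $1/2$.

(L2) implies (O). Because $e^{-u}\le1-u+u^2/2$ for $u\ge0$, it also implies condition (CM) of [16] with rate $\kappa/\sqrt n$ and tail function $e^{-\kappa^2/2}$. Apart from a term of order $n^{-1/2}$, the pointwise approach then gives the rate
$$V_n:=\inf_{\beta>0}\Big\{\beta+\sqrt{\ln L(\beta)/n}\Big\}.$$

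**Theorem 3 (Second Moments).** *Let $\Delta\le1$. Every problem satisfying (O), and (E) with $\mathrm EF^2\le1$, has $\mathrm ED_n\le CV_n$. Conversely, for each $n$ there are finitely many problems with a common integrand, all satisfying (L2), such that every rule $\hat x$ has*
$$P\{f_0(\hat x)-\Phi_0\ge V_n/128\}\ge1/4$$
*for one of them.*

*Proof.* Let $m$ be uniform on the centers of a minimal cover by balls of radius $\beta$. By (2), $\int_0^ba=\mathrm EF^2\le1$. Lemma 1(c) gives $\Gamma_n\le V_n$, and Theorem 1 applies.

For the converse, let $\beta\le1$, and let $A\subset K$ consist of $N\ge2$ points with mutual distances at least $\beta$. Suppose that $n\beta^2\le\ln N$. Under $P_*$ let $Z=(I,\xi)$, where $I$ is Bernoulli with mean $\beta^2$ and the $\xi_v$, $v\in A$, are symmetric signs, all independent. Put
$$\varphi(y,Z)=\frac I{16\beta}\Big(1+\sum_{v\in A}\xi_v\big(1-2d(y,v)/\beta\big)_+\Big)+\frac14d(y,A).$$
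At most one term of the sum is nonzero. Hence $0\le\varphi\le I/(8\beta)+1/4$, and the Lipschitz constant is at most $I/(4\beta^2)+1/4$.

Let $P_v$ have density $1-I\xi_v/4$ with respect to $P_*$. Then (L2) holds under $P_v$, and the objective satisfies
$$f^v(y)-f^v(v)=\tfrac1{64}\min\{\beta,2d(y,v)\}+\tfrac14d(y,A).\tag{7}$$
We have $\mathrm E_*\Lambda_v\Lambda_{v'}=1$ for $v\ne v'$, and $\mathrm E_*\Lambda_v^2=(1+\beta^2/16)^n\le N^{1/16}$. Partition $A$ into groups of at most $N/2$ points. By (6) with uniform weights, every rule names the group of $v$ with average probability at most
$$\Big(\frac12+\frac{N^{1/16}-1}N\Big)^{1/2}\le\frac34.\tag{8}$$

Now take $\beta=V_n/2\in(0,1/2]$. The definition of $V_n$ gives $\ln L(\beta)\ge n\beta^2$, so a maximal $\beta$-separated set can serve as $A$. Use singletons as groups. By (7), a point with gap less than $\beta/64$ identifies $v$. The assertion follows from (8). □

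The same problems show that knowledge of the growth function does not help.

**Theorem 4 (Radius of Confidence Sets).** *Let $K=[0,1]^p$ with the maximum norm, and let $\mu(\delta)=\lambda\delta^\gamma$ with $\gamma>1$ and $0<\lambda\le1/32$. Consider the problems which satisfy (L2), have a unique solution, and admit the growth function $\mu$.*

*(a) For $n\ge2$, the ball of radius $\mu^{-1}\big(C\varepsilon^{-1}\sqrt{p\ln n/n}\big)$ around a point of $\Psi_n$ covers the solution with probability at least $1-\varepsilon$.*

*(b) Let $n\ge n_0(p,\gamma,\lambda)$. Suppose a random set based on $n$ observations covers the solution with probability at least $7/8$ for all these problems. Then, for one of them, its diameter is at least*
$$\frac3{10}\,\mu^{-1}\Big(\frac1{128}\sqrt{(1-1/\gamma)\,p\ln n/n}\Big)$$
*with probability at least $1/8$.*

*Proof.* (a) The choice $\beta=n^{-1/2}$ gives $V_n\le C\sqrt{p\ln n/n}$. Apply Theorem 3 and Markov's inequality.

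(b) Put $\beta=\frac12\sqrt{(1-1/\gamma)p\ln n/n}$ and $r=\frac1{10}\mu^{-1}(\beta/64)$. Let
$$A_1=(\beta\mathbb Z)^p\cap[0,r]^p,\qquad A_2=A_1+(4r,\dots,4r),\qquad A=A_1\cup A_2.$$
We have $\ln(r/\beta)=(\frac12+o(1))(1-1/\gamma)\ln n$. For large $n$, therefore, $\beta\le r\le1/5$ and $\ln|A|\ge p\ln(r/\beta)\ge n\beta^2$. The preceding construction applies, and $v$ is the unique solution under $P_v$.

We check the growth condition at $\delta=d(y,v)\le1$. If $\delta\le10r$, then $\mu(\delta)\le\min\{\beta/64,\delta/32\}$, which is the first term in (7). If $\delta>10r$, then $d(y,A)\ge\delta/2$, and the second term is at least $\delta/8\ge\mu(\delta)$.

A set of diameter less than $3r$ meets at most one of $A_1,A_2$. By (8) there is $v$ for which the random set contains $v$ and has diameter less than $3r$ with probability at most $3/4$. Since it contains $v$ with probability at least $7/8$, the assertion follows. □

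Thus the logarithm which the number of neighborhoods introduces in [16] cannot be removed under (L2). Part (b) also applies to multistage procedures which use at most $n$ observations in total.

## 6 Fixed Envelopes

For a fixed envelope, $\Gamma_n$ can be much smaller than $V_n$.

**Example.** Suppose $\ln L(r)\asymp r^{-\alpha}$ for small $r$, with $\alpha>0$. Let $P\{F>t\}=t^{-q}$ for $t\ge1$, with $q>1$. Put $s=\alpha+q/(q-1)$ and assume $s\ne2$. Then, with constants depending on $K$ and $q$,
$$\Gamma_n\asymp n^{-1/\max\{2,s\}},\qquad\text{whereas}\qquad V_n\asymp n^{-1/(2+\alpha)}.$$

Indeed, $a(r)\asymp r^{-1/(q-1)}$. Mixing the uniform measures on minimal $2^{-j}$-nets with weights $2^{-j}$ gives $H_{m,x}(r)=O(r^{-\alpha})$. By the Cauchy–Schwarz inequality, $\int_r^{2r}T=O\big(\min\{r,\sqrt{r^{2-s}/n}\}\big)$, and we sum over dyadic $r$. Conversely, every $m$ gives mass at most $1/L(2r)$ to some ball of radius $r$. At its center, a constant $T$ on $(0,r)$ attains the same order for small $r$.

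On a cube the threshold for the rate $n^{-1/2}$ can be located exactly. The sufficiency of the following condition can also be deduced from bracketing bounds [11]. By Theorem 2, its necessity holds for every decision rule.

**Theorem 5 (The Rate $n^{-1/2}$).** *Let $K=[0,1]^p$ with the maximum norm. Then $\sup_n\sqrt n\,\Gamma_n<\infty$ if and only if*
$$\sum_{k\ge0}2^{k/2}\Big(\mathrm E\big[F^2;F>e^{2^k}\big]\Big)^{1/2}<\infty.\tag{9}$$

*Proof.* Let $H^*=2^k$ on $I_k=[e^{-2^{k+1}},e^{-2^k})$ for $k\ge2$, and $H^*=0$ on $[e^{-4},\infty)$. For Lebesgue measure we have $H_{m,x}\le2pH^*+4p$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\Gamma_n\le\sqrt{2p}\,G_n(H^*)+2\sqrt p\,\tau_n,\qquad n\tau_n^2\le\mathrm EF^2.$$

Now let $m$ be arbitrary. Every ball $B(y,8^{-j}/2)$ contains two disjoint balls of radius $8^{-j-1}$. Choosing the lighter one repeatedly, we obtain balls $B(y_j,8^{-j})$ of mass at most $2^{-j}$ and a point $x$ which lies in all $B(y_j,8^{-j}/2)$. Then $H_{m,x}(r)\ge j\ln2$ for $r\le8^{-j}/2$, so $H^*\le12H_{m,x}$. Consequently $G_n(H^*)\le\sqrt{12}\,\Gamma_n$.

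Extend $a$ by zero and put $v_k=\int_{I_k}a$. By the Cauchy–Schwarz inequality, $\sqrt n\,G_n(H^*)\le\sum_k\sqrt{2^kv_k}$. Conversely, put $T=a\sqrt{2^{k-1}/(nv_k)}$ on finitely many $I_k$ with $v_k>0$, and $T=0$ elsewhere. This function is admissible for large $n$. Hence $\sup_n\sqrt n\,G_n(H^*)\ge\sum_k\sqrt{2^{k-1}v_k}$.

Convergence of $\sum_k\sqrt{2^kv_k}$ implies $\mathrm EF^2=\int a<\infty$. It is therefore equivalent to $\sup_n\sqrt n\,\Gamma_n<\infty$. Put $\sigma^2(r)=\int_0^ra$. Since $\sqrt{v_k}\le\sigma(e^{-2^k})\le\sum_{j\ge k}\sqrt{v_j}$, it is also equivalent to
$$\sum_k2^{k/2}\sigma(e^{-2^k})<\infty.\tag{10}$$

Both (9) and (10) force $\mathrm EF^2<\infty$. By (2), $M(t):=\mathrm E[F^2;F>t]$ equals $\int_{\{a>t\}}a$, and $\{a>t\}$ is an initial interval of length at most $\mathrm EF^2/t$. Thus
$$M(t)\le\sigma^2(\mathrm EF^2/t),\qquad\sigma^2(r)\le\sqrt r+M(r^{-1/2}).$$
With $t=e^{2^k}$ and $r=e^{-2^k}$ these inequalities show that (9) and (10) are equivalent. □

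Put $w_k=\mathrm E[F^2\ln F;\,e^{2^k}<F\le e^{2^{k+1}}]$. Condition (9) amounts to $\sum_k\sqrt{w_k}<\infty$. Hence $\mathrm E[F^2\ln(1+F)]<\infty$ is necessary for the worst-case rate $n^{-1/2}$, but it is not sufficient, even on an interval.

### 6.1 Outlook

The bounds match at a fixed confidence level, and we have not optimized their dependence on $\varepsilon$. The optimal radius has been determined only in the setting of Theorem 4. For a fixed envelope and a given growth function, localization may yield radii smaller than $\mu^{-1}(C\Gamma_n)$. We leave open whether a local form of (5) describes the optimal radius on every compact metric space.
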